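# Sharp convergence regions of inexact Levenberg-Marquardt method for subanalytic equations with Hölderian Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rates obtained by Wang and Fan for the inexact Levenberg-Marquardt method give no contraction when the order of the Hölderian local error bound is small. We determine, up to boundary cases, the exponents for which their two parameter rules are locally convergent on all subanalytic systems with ν-Hölder Jacobian, whatever the order of the error bound. The critical exponent of the Levenberg-Marquardt parameter is 2ν/(1+ν) for the residual rule and 2ν/(1+2ν) for the gradient rule. We also find the critical accuracy of the linear solves, which has up to three branches for the gradient rule. The convergence proof does not require the residual to decrease. Sharpness is shown by semialgebraic systems in at most three variables, which are polynomial when ν = 1.

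## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ have a continuous Jacobian $J$, and let $X^*$ be the solution set of $F(x)=0$. With $F_k=F(x_k)$ and $J_k=J(x_k)$, the inexact Levenberg-Marquardt (LM) method is

$$x_{k+1}=x_k+d_k,\qquad (J_k^TJ_k+\lambda_kI)d_k=-J_k^TF_k+p_k. \tag{1}$$

It stops if $F_k=0$. For exponents $\alpha,\theta>0$, we consider the residual rule and the gradient rule,

$$\lambda_k=\|F_k\|^\alpha,\qquad \|p_k\|\le\|F_k\|^{\alpha+\theta}, \tag{R}$$

$$\lambda_k=\|J_k^TF_k\|^\alpha,\qquad \|p_k\|\le\|J_k^TF_k\|^{\alpha+\theta}. \tag{G}$$

Rules of this kind were analysed by Facchinei and Kanzow [7] at nonsingular solutions, and by Dan et al. [4] and Fan and Pan [8] under the local error bound. Wang and Fan [14] assumed that $J$ is Hölder continuous of order $\nu\in(0,1]$ and that

$$\operatorname{dist}(x,X^*)\le C\|F(x)\|^\gamma \quad\text{near } x^*\in X^*. \tag{2}$$

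For sequences that stay near $x^*$ and approach $X^*$, they bounded $\operatorname{dist}(x_{k+1},X^*)$ by a power of $\operatorname{dist}(x_k,X^*)$. The power is at most $\gamma(1+\nu)$, so the bound gives no contraction when $\gamma(1+\nu)\le1$. Their motivating example, the Powell singular function, falls in this range.

We ask for which $\alpha$ and $\theta$ convergence can be proved with no restriction on $\gamma$.

**Definition 1.1.** The method is *locally convergent* at $x^*$ if, for every neighbourhood $V$ of $x^*$, every sequence allowed by the rule and starting close enough to $x^*$ stays in $V$ and converges to a solution (or stops at one).

Some further hypothesis is needed. The function $x^4(2+\sin(1/x))$ has $\nu=1$ and $\gamma=1/4$, but its critical points accumulate at $0$. We assume that $F$ is subanalytic. This covers analytic and semialgebraic maps, and it implies (2) for some $\gamma>0$ by the Łojasiewicz inequality.

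With $\mu=\alpha/(1-\alpha)$, the answer is as follows.

| Rule | $\alpha^*$ | $\theta^*$ |
|---|---|---|
| (R) | $\dfrac{2\nu}{1+\nu}$ | $2-\alpha$ |
| (G) | $\dfrac{2\nu}{1+2\nu}$ | $\dfrac{\max\{1,\ \mu+2-2\nu\}}{1+\min\{\mu,\nu\}}$ |

If $\alpha<\alpha^*$ and $\theta>\theta^*$, the method is locally convergent at every zero of every subanalytic system with $\nu$-Hölder Jacobian. If $\alpha>\alpha^*$, or if $\alpha<\alpha^*$ and $\theta<\theta^*$, it fails on some such system.

The closest earlier result is due to Ahookhosh et al. [2]. They proved local convergence of the exact method for every $\gamma$ under the Łojasiewicz gradient inequality, provided $\alpha$ is below a bound depending on $\nu$ and the Łojasiewicz exponent. The local theory of Symoens et al. [13] allows inexact solves but requires $\gamma(1+\nu)>1$. Our conditions involve no Łojasiewicz exponent and come with matching examples.

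In part of our convergence region the residual can increase arbitrarily close to $x^*$, so the descent argument of [1] does not apply. Instead, we test the steps against Lipschitz vector fields adapted to the level sets of $\|F\|$. The idea of such fields comes from Lipschitz stratification theory [12], which Lai and Song [10] used to bound the diameter of subgradient sequences. We construct the fields from the finiteness principle of Fefferman and Shvartsman [9].

Section 2 proves a convergence criterion. Sections 3 and 4 apply it to (R) and (G) and give the examples. Section 5 states what remains open.

## 2. A convergence criterion for inexact LM method

We call a set or map *definable* if it is globally subanalytic.

**Assumption 2.1.** On some closed ball centred at $x^*\in X^*$, the map $F$ is definable and $J$ is Hölder continuous of order $\nu\in(0,1]$.

Let $B$ be the concentric closed ball of half the radius. The letter $C$ denotes constants that may change from line to line. We use the following known results.

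**(T1)** [5, 6] Sets described by first-order formulas in definable sets are definable, and definable choice holds. Cell decompositions, and decompositions of one-variable functions into monotone pieces, have uniformly bounded size in definable families. A bounded definable function of $t>0$ has a convergent Puiseux expansion at $0$.

**(T2)** (Preparation theorem [11, 12]; see [3, Theorem 2.4].) For a definable family of real functions on $[0,1]$ there is $C$ with the following property. For each member $f$, the domain splits into at most $C$ points and open intervals. On each interval, $f$ is $C^1$ and $f(s)=A|s-s_0|^ru(s)$, where $A$ is constant, $s_0$ is outside the interval, $|r|\le C$ and $1/C\le u\le C$.

**(T3)** [9, Theorem 1.1] Assign a compact convex set $K(x)\subset\mathbb R^n$ to each point of a metric space. If $K$ has a $\Lambda$-Lipschitz selection on every subset of at most $2^n$ points, then it has a $C_n\Lambda$-Lipschitz selection on the whole space.

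**Lemma 2.2.** For finitely many definable families of vector-valued functions on $[0,1]$, there is $C$ such that any choice of members $f_i$ has a common point of differentiability $s\in(0,1)$ with $\|f_i'(s)\|\le C\|f_i(s)\|$ for all $i$.

*Proof.* Consider one coordinate $f$. Within each interval from (T2), the set $\{|f'|>\Lambda|f|\}$ has a number of components bounded independently of $\Lambda$. Take a component of length $l$. Across its middle third, $\log|f|$ changes by at most $C$ by (T2), and by at least $\Lambda l/3$ by the mean value theorem. So the set has measure at most $C/\Lambda$. Take $\Lambda$ large. □

For small $t>0$, put

$$A_t=\{x\in B:\ t/4\le\|F(x)\|\le2t\},\qquad h(x)=\|F(x)\|/t.$$

For a closed interval $I$ of length $\kappa\in(0,1]$, we call $U_I=\{x\in A_t:h(x)\in I\}$ a *shell of width $\kappa$*. For a field $w:U_I\to\mathbb R^n$, write

$$\partial_wh=\langle\nabla h,w\rangle,\qquad |w|_I=\max\{\operatorname{Lip}w,\ \sup\|w\|,\ \sup\|Jw\|/t\}.$$

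**Lemma 2.3.** Under Assumption 2.1, there are $C,\gamma_0>0$ such that, for all small $t$, some $C$-Lipschitz field $w_0$ on $A_t$ satisfies

$$\|w_0\|\le t^{\gamma_0},\qquad \|Jw_0-F\|\le t^{1+\gamma_0}.$$

*Proof.* By (T1), we may assume $A_t\ne\emptyset$ for all small $t$. For $z_1,\dots,z_{2^n}\in A_t$, minimize

$$\max_j\max\{\|w_j\|,\ \|J(z_j)w_j-F(z_j)\|/t\}$$

subject to $\|w_j-w_l\|\le\Lambda\|z_j-z_l\|$. Let $\varphi(t,\Lambda)\le2$ be the supremum of these minima over all tuples. Choose definably a tuple $z_j(t,\Lambda)$ whose minimum is at least $\varphi/2$.

Apply Lemma 2.2 to the differences $z_j-z_l$ on each interval $[t_0,2t_0]$, rescaled to $[0,1]$. At some $t$ in that interval,

$$t\|z_j'-z_l'\|\le C\|z_j-z_l\|\quad\text{for all }j,l,$$

with $C$ independent of $t_0$ and $\Lambda$. Fix $\Lambda=C$. The set of such $t$ is definable and accumulates at $0$, so it contains all small $t$. Thus $w_j=tz_j'$ is feasible.

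Now $(J(z_j)w_j-F(z_j))/t=t\,(F(z_j)/t)'$, and both $z_j$ and $F(z_j)/t$ are bounded. Their Puiseux expansions give $\varphi(t,\Lambda)\le t^{\gamma_0}$ for some $\gamma_0>0$. Apply (T3). □

In particular, $J^TF\ne0$ wherever $F$ is small and nonzero in $B$, so (G) is well defined.

**Lemma 2.4.** Under Assumption 2.1, there are constants $M,C$ with the following properties. Let $y_1,\dots,y_M\in A_t$ have diameter at most $D$, and let $v\in\mathbb R^n$ and $0<\kappa\le1$.

(a) Suppose that the points lie in a shell $U_I$ of width $\kappa$ and that $\langle v,y_{i+1}-y_i\rangle\ge1$ for all $i<M$. Then, for some $y=y_i$, there is a field on $U_I$ with

$$|w|_I\le C,\quad |\partial_wh|\le C\kappa,\quad \|w(y)\|\le CD,\quad \langle v,w(y)\rangle=1.$$

(b) Suppose that $h(y_{i+1})-h(y_i)\ge\max\{\Delta,\langle v,y_{i+1}-y_i\rangle\}$ for all $i<M$, where $\Delta>0$. Then, for some $y=y_i$ and $I=[h(y),h(y)+\kappa]$, there is a field on $U_I$ with

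$$|w|_I\le C/\Delta,\quad |\partial_wh-1|\le C\kappa/\Delta,\quad \|w(y)\|\le CD/\Delta,\quad \langle v,w(y)\rangle\le1.$$

*Proof.* Replace $C$ in the conclusions by a parameter $\Lambda$. Consider the points $y$ with $\|y-y_1\|\le D$ that lie in $U_I$ in case (a), or in $A_t$ in case (b). Call $y$ *obstructed* if the relevant shell contains points $z_1,\dots,z_{2^n}$ such that no field on $\{y,z_1,\dots,z_{2^n}\}$ meets the requirements. The sets $Z$ of obstructed points form a definable family in all the parameters, including $\Lambda$.

Apart from the Lipschitz bound, the requirements place each $w(x)$ in a compact convex set. By (T3), it suffices to show that some $y_i\notin Z$ when $M$ and $\Lambda$ are large constants. Suppose that all $y_i\in Z$. We first construct a curve $y(s)\in Z$, $s\in[0,1]$, belonging to a fixed definable family.

In case (a), the image of $Z$ under $\langle v,\cdot\rangle$ has boundedly many components. For large $M$, it therefore contains an interval of length $1$. Definable choice gives a curve with $\langle v,y(s)\rangle=s+\text{const}$.

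In case (b), decompose the image of $Z$ under $y\mapsto(h(y),\langle v,y\rangle-h(y))$ into boundedly many cells with continuous monotone boundary functions. For large $M$, one cell contains the images $(a_1,b_1)$ and $(a_2,b_2)$ of two of the $y_i$, with $a_2\ge a_1+\Delta$ and $b_2\le b_1$. This cell contains the graph of a nonincreasing function on $[a_1,a_2]$:

- If the cell is a graph, take that graph.
- If it is a band with a nonincreasing boundary, shift that boundary slightly inward.
- If it is a band with two increasing boundaries, take the constant $b_1$.

Definable choice gives a curve with $h(y(s))=a_1+\Delta s$ along which $\langle v,y\rangle-h(y)$ is nonincreasing.

Choose obstructing points $z_j(s)$ definably, and put $z_0=y$. Apply Lemma 2.2 to the functions

$$z_j,\qquad z_j-z_l,\qquad F(z_j)/t,\qquad y-y_1,\qquad h(z_j)-\min I.$$

The last of these takes values in $[0,\kappa]$. At the resulting point $s$, set $w(z_j)=z_j'$ in case (a) and $w(z_j)=z_j'/\Delta$ in case (b). This field meets all the requirements with a constant independent of $\Lambda$. Taking $\Lambda$ larger than that constant contradicts the choice of the $z_j$. □

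We now turn to the iterates. Put $\rho_k=\|F_k\|$, $g_k=\|J_k^TF_k\|$ and

$$\tau_k=\frac{t\rho_k}{\lambda_k},\qquad \omega_k=\frac{t\|J_kd_k\|+\|p_k\|}{\lambda_k}+\|d_k\|^2.$$

By (1), $\lambda_kd_k=-J_k^T(F_k+J_kd_k)+p_k$. Hence, for $x_k\in U_I$,

$$|\langle w(x_k),d_k\rangle+\tau_k\,\partial_wh(x_k)|\le|w|_I\,\omega_k. \tag{3}$$

A *segment* is a string of consecutive iterates $x_a,\dots,x_b$ in $A_t$. For a segment, put $T=\sum\tau_k$ and $\Omega=\sum\omega_k$, with sums over $a\le k<b$. Let $\ell=\lceil3\log_2(1/t)\rceil$. We write $X\lesssim Y$ if $X\le\ell^CY$ for all small $t$.

**Lemma 2.5.** Under Assumption 2.1, consider a segment with at most $t^{-3}$ steps in a shell $U_I$ of width $\kappa$, and put $Q=\kappa T+\Omega$. Then $\operatorname{diam}^2\lesssim Q$, and every field $w$ on $U_I$ satisfies

$$\Big|\langle w(x_a),x_b-x_a\rangle+\sum\tau_k\,\partial_wh(x_k)\Big|\lesssim|w|_I\,Q. \tag{4}$$

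*Proof.* We begin with an estimate of Young's type [15]. Suppose that the squared distance between the endpoints of every subsegment is at most $K$ times its own $Q$. The sums $S(a,b)=\sum\langle w(x_k)-w(x_a),d_k\rangle$ satisfy

$$S(a,b)=S(a,i)+S(i,b)+\langle w(x_i)-w(x_a),x_b-x_i\rangle.$$

Since $Q$ is additive, the last term is at most $\frac12KQ\operatorname{Lip}w$ in absolute value. Repeated bisection gives

$$|S(a,b)|\le\tfrac12\ell KQ\operatorname{Lip}w. \tag{5}$$

By (3) and (5), the estimate (4) follows from the diameter bound.

Let $[w]=\max\{|w|_I,\sup|\partial_wh|/\kappa\}$. For $y\in U_I$, define

$$r_j(y)=\sup_W\min_{\|c\|=1}\|W(c)(y)\|,$$

where $W$ ranges over linear maps from $\mathbb R^j$ to fields with $[W(c)]\le\|c\|$. Each $r_j$ is $1$-Lipschitz. Put $r_0=\infty$. We prove the following for $j=n,n-1,\dots,0$; the case $j=0$ is the diameter bound.

*Claim.* If $r_j\ge16\ell\operatorname{diam}$ on the segment, then $\operatorname{diam}^2\lesssim Q$.

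Pass to a subsegment maximizing $K=\|x_b-x_a\|^2/Q$. It still satisfies the hypothesis, and by maximality its diameter is $D=\|x_b-x_a\|$. It suffices to show $K\lesssim1$, so assume $D>0$. Choose $W$ with $\|W(c)(x_a)\|\ge8\ell D\|c\|$, and let $V=\{W(c)(x_a):c\in\mathbb R^j\}$.

Suppose first that the projection of $x_b-x_a$ onto $V$ has length at least $D/2$. This always holds for $j=n$. Then some field with $[w]\le1$ has $\langle w(x_a),x_b-x_a\rangle\ge4\ell D^2$. By (3) and (5), $4\ell D^2\le Q+\ell D^2/2$, so $K\le1$.

Otherwise there is a unit vector $v\perp V$ with $\langle v,x_b-x_a\rangle\ge D/2$. Put $\Delta=D/(4M)$ and $R=c_0D/(100\ell)$, where the constant $c_0>0$ is specified below. If some step has length at least $R$, then $R^2\le Q$ and we are done.

If all steps are shorter than $R$, we can select $M$ iterates along which $\langle v,\cdot\rangle$ increases successively by at least $\Delta$. Lemma 2.4(a), applied to $v/\Delta$, gives an iterate $y$ and a field $e$ with

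$$[e]\le C,\qquad\|e(y)\|\le CD,\qquad\langle v,e(y)\rangle=\Delta.$$

Since $\|W(c)(y)-W(c)(x_a)\|\le D\|c\|$,

$$\|W(c)(y)+c'e(y)\|\ge D\max\Big\{(8\ell-1)\|c\|-C|c'|,\ \frac{|c'|}{4M}-\|c\|\Big\}.$$

Use the second expression when $\|c\|\le|c'|/(8M)$ and the first otherwise. This gives $r_{j+1}(y)\ge c_0D$, with $c_0$ depending only on $M$ and $C$.

Follow the segment from $y$, forward or backward, until it first reaches distance at least $R$ from $y$. This subsegment has diameter between $R$ and $4R$, and on it $r_{j+1}\ge c_0D-2R\ge64\ell R$. By induction $R^2\lesssim Q$, so $K\lesssim1$. □

**Theorem 2.6.** Let Assumption 2.1 hold. Suppose that there are $\eta>0$ and a function $G(t)=C_1t^c$, with $C_1,c>0$, such that the following hold for all small $t$.

(i) Every step from $x_k\in B$ with $\rho_k\le2t$ and $g_k\le G(t)$ satisfies

$$\lambda_k\le1,\quad\|d_k\|\le t^\eta,\quad\rho_{k+1}^2\le\rho_k^2+t^{2+\eta},\quad g_{k+1}\le G(t/2).$$

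(ii) For some $\Gamma=\Gamma(t)\in(0,t^\eta]$, every segment on which $g_k\le G(t)$ satisfies

$$\Omega\le t^\eta T+\Gamma\big(h(x_a)^2-h(x_b)^2+t^\eta\big).$$

Then the method is locally convergent at $x^*$, and $\|F_k\|=O(k^{-1/2})$.

*Proof.* Decrease $\eta$ so that $\eta\le\min\{\gamma_0,1\}$, and put $\epsilon=t^{\eta/(n+4)}$. All segments below have $g_k\le G(t)$. The hypotheses have three consequences:

- One step raises $h$ by at most $2t^\eta$.
- Every segment has $\Omega\le t^\eta(T+5)$.
- Every *rising* segment, meaning one with $h(x_b)-h(x_a)\ge2t^\eta$, has $\Omega\le t^\eta T$.

*Step 1: thin shells.* Consider a segment in a shell of width $\epsilon$. By Lemma 2.3, the field $w=w_0/h(x_a)$ satisfies

$$|w|_I\le C,\qquad\|w\|\le4t^\eta,\qquad|\partial_wh-1|\le C\epsilon. \tag{6}$$

If the segment has at most $t^{-3}$ steps, (4) gives $T\lesssim t^\eta+\epsilon T$, and hence $T\lesssim t^\eta$. Since $\tau_k\ge t^2/4$, the number of steps is $\lesssim t^{\eta-2}$. So no segment in the shell reaches $\lfloor t^{-3}\rfloor$ steps, and these estimates hold for all of them. By Lemma 2.5, the diameter is $\lesssim t^{\eta/2}$.

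*Step 2: $h$ cannot rise by $\epsilon/2$.* An *ascent of height $\kappa$* from $z$ is a segment that starts at $z$, lies in $U_I$ with $I=[h(z),h(z)+\kappa]$, and ends where $h\ge h(z)+\kappa/2$. If $h$ rises by $\epsilon/2$ along a segment, that segment contains an ascent of height $\epsilon$, starting where $h$ is least.

Consider the following statement.

$(P_j)$ There are an ascent of height $\kappa=\epsilon^{j+1}$ from a point $z$ and fields $w,e_1,\dots,e_j$ on its shell such that

$$|w|_I,\ |e_i|_I\lesssim\epsilon/\kappa,\qquad|\partial_wh-1|\lesssim\epsilon,\qquad|\partial_{e_i}h|\lesssim\epsilon,$$

and $w(z),e_1(z),\dots,e_j(z)$ are orthogonal and have a common length $\sigma$.

By (6), an ascent of height $\epsilon$ gives $(P_0)$. Assume $(P_j)$ with $j\le n$. Every rising subsegment of the ascent has $Q\le2\kappa T$, so (4) gives

$$\langle w(x_a),x_b-x_a\rangle\le-T/2. \tag{7}$$

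Apply this to the whole ascent, of diameter $D$. We get $\sigma>0$ and $T\le2\sigma D$. Since $D^2\lesssim\kappa T$, it follows that $D\lesssim\kappa\sigma$. Consequently $w$ and the $e_i$ vary by $\lesssim\epsilon\sigma$ along the ascent. Moreover, $\sigma>0$ makes $(P_n)$ impossible. It remains to derive $(P_{j+1})$ from $(P_j)$ for $j<n$.

For $i=1,\dots,M$, let $y_i$ be the last point of the ascent with $h\le h(z)+i\kappa/(4M)$. Then

$$h(y_{i+1})-h(y_i)\ge\Delta:=\kappa/(8M).$$

Applying (7) between $y_i$ and $y_{i+1}$ gives $\langle w(z),y_{i+1}-y_i\rangle\lesssim\epsilon\kappa\sigma^2$. So Lemma 2.4(b) applies with $v=2w(z)/\sigma^2$ and width $\kappa'=\epsilon\kappa$. It yields a point $y=y_i$ and a field $\tilde w$ on $U_{I'}$, where $I'=[h(y),h(y)+\kappa']\subset I$, with

$$|\tilde w|_{I'}\lesssim\epsilon/\kappa',\quad|\partial_{\tilde w}h-1|\lesssim\epsilon,\quad\|\tilde w(y)\|\lesssim\sigma,\quad\langle w(z),\tilde w(y)\rangle\le\sigma^2/2.$$

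All later points of the ascent have $h>h(y)$, so an ascent of height $\kappa'$ starts at $y$.

Put $e_{j+1}=w-\tilde w$. Then $|\partial_{e_{j+1}}h|\lesssim\epsilon$ and $\|e_{j+1}(y)\|\lesssim\sigma$. The component of $e_{j+1}(y)$ along $w(z)$ is at least $\sigma/3$. Hence the matrix with columns $e_1(z),\dots,e_j(z),e_{j+1}(y)$ has least singular value $\gtrsim\sigma$. Replacing $z$ by $y$ changes it by $\lesssim\epsilon\sigma$, which preserves this bound.

Therefore every vector of length $\lesssim\sigma$ in $V=\operatorname{span}\{e_1(y),\dots,e_{j+1}(y)\}$ is a combination of these vectors with coefficients $\lesssim1$. Subtract such a combination of the fields from $w$ to make $w(y)\perp V$. Then replace the $e_i$ by such combinations whose values at $y$ are orthogonal and have the length of the new $w(y)$. This proves $(P_{j+1})$.

*Step 3: convergence.* Suppose that $\rho_k\le t/2$ and $g_k\le G(t)$, and that $x_k$ is within half the radius of $B$ from $x^*$. If $\rho_{k+1}\le t/4$, the two inequalities hold at $x_{k+1}$ with $t/2$ in place of $t$.

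Otherwise, consider the maximal run of iterates in $A_t$ starting at $x_{k+1}$. By (i), $g\le G(t)$ on this run, and by Step 2, $h\le1$. Cut the run into pieces, starting a new piece when $h$ first falls more than $\epsilon/2$ below its value at the start of the current one. There are at most $C/\epsilon$ pieces, and by Step 2 each lies in a shell of width $\epsilon$.

By Step 1, the run together with its entering and leaving steps has at most $t^{-2}$ steps and diameter at most $t^{\eta/4}$. The first iterate after it therefore lies in $B$ and has $h\le2$. So it must have $h<1/4$, and again the two inequalities hold with $t/2$ in place of $t$.

As $x_0\to x^*$, we may begin with $t=t_0\to0$. Repeating the argument for $t=2^{-i}t_0$ shows that the sequence is Cauchy, stays within $Ct_0^{\eta/4}$ of $x_0$, and has $\rho_k\to0$. The stage at scale $t$ has $\rho_k\le2t$ and ends by iteration $2t^{-2}$, which gives the rate. □

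To verify (i) and (ii), we use the quantity $P_k=\|J_kd_k\|^2+\lambda_k\|d_k\|^2$.

**Lemma 2.7.** We always have $P_k\le\rho_k^2+\|p_k\|^2/\lambda_k$. Under Assumption 2.1, suppose that $t$ is small, $x_k\in B$, and $\rho_k$, $\|p_k\|/\sqrt{\lambda_k}$ and $\|d_k\|^{1+\nu}$ are at most $2t$. Then

$$\rho_{k+1}^2\le\rho_k^2-P_k+\|p_k\|^2/\lambda_k+Ct\|d_k\|^{1+\nu}, \tag{8}$$

$$g_{k+1}\le\|p_k\|+\lambda_k\|d_k\|+C\|d_k\|^{1+\nu}+Ct\|d_k\|^\nu. \tag{9}$$

*Proof.* Let $r=F_k+J_kd_k$. By (1), $J_k^Tr=p_k-\lambda_kd_k$ and

$$\|r\|^2=\rho_k^2-P_k-\lambda_k\|d_k\|^2+2\langle p_k,d_k\rangle\le\rho_k^2-P_k+\|p_k\|^2/\lambda_k.$$

Now use $\|F_{k+1}-r\|\le C\|d_k\|^{1+\nu}$ and $\|J_{k+1}-J_k\|\le C\|d_k\|^\nu$. □

## 3. Convergence region of inexact LM method with $\lambda_k=\|F_k\|^\alpha$

**Theorem 3.1.** Under Assumption 2.1, if $\alpha<2\nu/(1+\nu)$ and $\alpha+\theta>2$, then the method with rule (R) is locally convergent at $x^*$, and $\|F_k\|=O(k^{-1/2})$.

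*Proof.* Let $\rho_k\le2t$. Since $\|p_k\|^2/\lambda_k\le\rho_k^{\alpha+2\theta}$, we have $P_k\le2\rho_k^2$ and $\|d_k\|\le Ct^{1-\alpha/2}$. The bound on $\alpha$ means that $(1+\nu)(1-\alpha/2)>1$. Thus, for a small $\eta>0$, (8) gives

$$\rho_{k+1}^2\le\rho_k^2-P_k+t^{2+4\eta}.$$

Condition (i) follows with $G(t)=t^{1/2}$.

On a segment, $\tau_k$ is comparable to $t^{2-\alpha}$, and

$$\omega_k\le\frac{t\sqrt{P_k}+\|p_k\|+P_k}{\lambda_k}\le Ct^{-\alpha}\big(t^{2+2\eta}+t^{-2\eta}P_k\big).$$

Summing the two inequalities gives

$$\Omega\le Ct^{2\eta}T+Ct^{2-\alpha-2\eta}\big(h(x_a)^2-h(x_b)^2\big).$$

This is (ii), and Theorem 2.6 applies. □

The next lemma limits $\alpha$ for both rules, even with exact solves.

**Lemma 3.2.** Suppose that $\alpha>2\nu/(1+\nu)$ in rule (R), or that $\alpha>2\nu/(1+2\nu)$ in rule (G). Then there is a semialgebraic $F:\mathbb R^3\to\mathbb R^3$ satisfying Assumption 2.1 at $0$ for which exact LM sequences starting arbitrarily close to $0$ leave a fixed neighbourhood of $0$. For $\nu=1$, $F$ is polynomial.

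*Proof.* Increasing $\nu$ slightly if necessary, assume that it is rational and different from $1/2$. Take a large integer $N$ such that $\nu N$ is an integer, and put $A=(1+\nu)N$ and $c=1+2\nu$. Define

$$F(u,y,z)=\Big(|y|^{1+\nu}+cu^A+Au^{\nu N}z,\ \ u\big(|y|^{1+\nu}+cu^A+(A+1)u^{\nu N}z\big),\ \ 0\Big).$$

The last component does not affect the iteration, so we omit it. Write $(y,z)=u^N(Y,Z)$ and consider the box

$$0<u\le\bar u,\qquad\big||Y|-1\big|\le\zeta,\qquad|Z|\le\zeta.$$

We choose $\zeta$ small and then $\bar u$ small. All $o(1)$ terms are uniform as $u\to0$.

Let $\psi=|Y|^{1+\nu}+c$, $\Psi=(\psi+AZ,\ \psi+(A+1)Z)^T$ and $E=\operatorname{diag}(1,u)$. Then

$$F=u^AE\Psi,\qquad J=u^{\nu N}E\,[\,u^{N-1}R,\ \Psi'\,],\qquad R=(cA,\ cA+\psi)^T+O(Z).$$

Here $\Psi'$ is the Jacobian with respect to $(Y,Z)$. It has determinant $\psi'\ne0$, and

$$\Psi'^{-1}\Psi=(\psi/\psi',\ Z)^T,\qquad\Psi'^{-1}R=(-NY,\ \psi)^T+O(Z).$$

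We have $\|F\|=O(u^{(1+\nu)N})$ and $\|J^TF\|=O(u^{(1+2\nu)N})$. So under either hypothesis, $\lambda=o(u^{2\nu N+2})$ for large $N$. The exact step is therefore

$$d=-J^T(JJ^T+\lambda I)^{-1}F=-u^N[\,u^{N-1}R,\ \Psi'\,]^T\big(\Psi'\Psi'^T+o(1)\big)^{-1}\Psi.$$

In the scaled coordinates, the next iterate satisfies

$$u_+=u+u^{2N-1}\big(NY\psi/\psi'+O(Z)+o(1)\big),\qquad Z_+=o(1),\qquad|Y_+|=\varphi(|Y|)+o(1),$$

where $\varphi(Y)=(cY^{-\nu}-\nu Y)/(1+\nu)$. Since $Y\psi/\psi'>0$, each step from the box increases $u$ by at least a fixed multiple of $u^{2N-1}$. Also, $\varphi(1)=1$ and $\varphi'(1)=-2\nu$.

If $\nu<1/2$, every orbit starting in the box stays there until $u>\bar u$.

If $\nu>1/2$, take a curve in the box joining the faces $|Y|=1\pm\zeta$. Its image either meets $\{u>\bar u\}$ or contains another such curve. Start with the curve $\{u=u_0,\ Z=0,\ |Y-1|\le\zeta\}$. Since $u$ increases by a definite amount at each step, the first alternative occurs after finitely many steps.

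In both cases, orbits with arbitrarily small $u_0$ reach $u>\bar u$. □

**Theorem 3.3.** If $\alpha>2\nu/(1+\nu)$ or $\alpha+\theta<2$, then the method with rule (R) fails to be locally convergent for some semialgebraic system satisfying Assumption 2.1 with $n\le3$.

*Proof.* The first case is Lemma 3.2. In the second, take $F(x)=x^N$ with $N(\alpha+\theta)<2N-1$. Near $0$, the choice $p_k=J_k^TF_k$ is allowed and gives $d_k=0$. □

## 4. Convergence region of inexact LM method with $\lambda_k=\|J_k^TF_k\|^\alpha$

For $\alpha<1$, put

$$\mu=\frac{\alpha}{1-\alpha},\qquad m=\min\{\mu,\nu\},\qquad\theta^*=\frac{\max\{1,\ \mu+2-2\nu\}}{1+m}.$$

Then $1+\mu=1/(1-\alpha)$, and the condition $\alpha<2\nu/(1+2\nu)$ is equivalent to $\mu<2\nu$.

**Theorem 4.1.** Under Assumption 2.1, if $\alpha<2\nu/(1+2\nu)$ and $\theta>\theta^*$, then the method with rule (G) is locally convergent at $x^*$, and $\|F_k\|=O(k^{-1/2})$.

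*Proof.* Put $q=\theta(1+m)$ and $\beta=\alpha+2\theta$. Decreasing $\theta$ only enlarges the set of allowed perturbations near $x^*$. We may therefore assume that $q<2$ and choose $q'$ with

$$\max\{1,\mu+2-2\nu\}<q'<q<2.$$

Then $\alpha+\theta>1$ and

$$\beta(1+m)>2+\mu. \tag{10}$$

Indeed, if $m=\mu$, the left side is $\mu+2q$. If $m=\nu<\mu$, it exceeds $\nu+2(\mu+2-2\nu)>2+\mu$.

Write $X\ll Y$ if $X/Y$ is at most a fixed positive power of $t$ for small $t$. Define

$$s_0=t^{1/(\mu+1-\nu)}\ \ll\ s_1=t^{2/(\mu+q')}\ \ll\ s_2=t^{2/(\mu+2)},\qquad G(t)=C_1s_2^{1+m}.$$

*Condition (i).* Let $\rho_k\le2t$ and $g_k\le G(t)$. By (1), $P_k\le2g_k\|d_k\|$, so $\lambda_kP_k\le4g_k^2$. Thus $\delta_k=(\lambda_kP_k)^{1/(2+2\mu)}$ satisfies $\delta_k^\mu\le C\lambda_k$, and

$$\|d_k\|\le C\delta_k\le Cg_k^{1-\alpha},\qquad\lambda_k\|d_k\|\le\delta_k^{1+\mu},\qquad\|d_k\|^{2+\mu}\le CP_k\le C\delta_k^{2+\mu}. \tag{11}$$

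By (10), $\|p_k\|^2/\lambda_k\le g_k^\beta\ll t^2$. Hence $P_k\le5t^2$ and $\|d_k\|\le Cs_2$. Since $\mu<2\nu$, we have $s_2^{1+\nu}\ll t$. So Lemma 2.7 applies, and (8) gives the required bound on $\rho_{k+1}$.

Fix a small constant $\varepsilon\in(0,1/8)$. We estimate the terms of (9):

- For small $t$, $\|p_k\|\le\varepsilon g_k/3$.
- By Young's inequality, $\lambda_k\|d_k\|\le\varepsilon g_k/3+C\|d_k\|^{1+\mu}$.
- By (11), $Ct\|d_k\|^\nu\le Cg_k(s_0^{1+\mu}/g_k)^{1-\nu(1-\alpha)}$. This is at most $\varepsilon g_k/3$ unless $g_k\le C_2s_0^{1+\mu}$ for a suitable constant $C_2$. In that case it is at most $Cs_0^{1+\mu}$.

Let $\mathbf 1_k$ be the indicator of $g_k\le C_2s_0^{1+\mu}$. Then

$$g_{k+1}\le\varepsilon g_k+C\|d_k\|^{1+m}+C\mathbf 1_ks_0^{1+\mu}, \tag{12}$$

with $C$ independent of $C_1$. For large $C_1$, this gives $g_{k+1}\le G(t)/4\le G(t/2)$. So (i) holds.

*Condition (ii).* Raise (12) to the power $e\in\{\theta,\beta\}$ and sum along a segment. Since $\varepsilon$ is small and $\mathbf 1_k\le Cs_0^\mu/\lambda_k$,

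$$\sum g_k^e\le Cs_2^{e(1+m)}+C\sum\Big(\|d_k\|^{e(1+m)}+\frac{s_0^{\mu+e(1+m)}}{\lambda_k}\Big). \tag{13}$$

By (10) and (11), $\|d_k\|^{\beta(1+m)}=o(P_k)$. The last term of (8) satisfies

$$Ct\|d_k\|^{1+\nu}\le\frac{Cs_0^{\mu+1-\nu}\delta_k^{\mu+1+\nu}}{\lambda_k}\le\frac{P_k}4+\frac{Cs_0^{2+2\mu}}{\lambda_k}.$$

Summing (8) and using (13) with $e=\beta$, we obtain

$$\sum P_k\le2(\rho_a^2-\rho_b^2)+Cs_2^{\beta(1+m)}+Cs_0^{2+2\mu}\sum\lambda_k^{-1}. \tag{14}$$

Next, $\|p_k\|/\lambda_k\le g_k^\theta$. Also, (11) gives $\|d_k\|^2\le\|d_k\|^q\le C\delta_k^{\mu+q}/\lambda_k$. Using (13) with $e=\theta$,

$$\Omega\le Cs_2^q+C\sum\frac{f(\delta_k)}{\lambda_k},\qquad f(\delta)=t\delta^{1+\mu/2}+\delta^{\mu+q}+s_0^{\mu+q}.$$

We have $f(s_1)\ll t^2$ and $f(\delta)\le f(s_1)\big(1+(\delta/s_1)^{2+2\mu}\big)$. Therefore

$$\Omega\le Cs_2^q+Cf(s_1)\sum\lambda_k^{-1}+t^2s_1^{-2-2\mu}\sum P_k.$$

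Insert (14), use $\sum\lambda_k^{-1}\le4T/t^2$, and put $\Gamma=2t^4s_1^{-2-2\mu}=2s_1^{2q'-2}$. The result is

$$\Omega\le C\Big(\frac{f(s_1)}{t^2}+\Big(\frac{s_0}{s_1}\Big)^{2+2\mu}\Big)T+\Gamma\Big(h(x_a)^2-h(x_b)^2+\frac{Cs_2^{\beta(1+m)}}{t^2}+\frac{Cs_2^q}{\Gamma}\Big).$$

The coefficient of $T$ is $\ll1$, as are $\Gamma$ and $s_2^{\beta(1+m)}/t^2$. Finally, $s_2^q\le s_2^{q'}\ll\Gamma$, because

$$q'(\mu+q')-2(q'-1)(\mu+2)=(2-q')(2-q'+\mu)>0.$$

So (ii) holds, and Theorem 2.6 applies. □

**Theorem 4.2.** Suppose that $\alpha>2\nu/(1+2\nu)$, or that $\alpha<2\nu/(1+2\nu)$ and $\theta<\theta^*$. Then the method with rule (G) fails to be locally convergent for some semialgebraic system satisfying Assumption 2.1 with $n\le3$. For $\nu=1$, the system is polynomial.

*Proof.* The first case is Lemma 3.2. If $\alpha+\theta\le1$, take $F(x)=x$ and $p_k=J_k^TF_k$, so that $d_k=0$. The remaining case is

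$$2\nu-1<\mu<2\nu,\qquad\theta(1+m)<\mu+2-2\nu. \tag{15}$$

Increasing $\nu$ slightly if necessary, assume that it is rational. If $\mu>\nu$, we may also increase $\theta$ so that $\theta(1+\nu)>1$ while (15) still holds.

*The system.* For a large even $N$, let

$$F(u,y,z)=\Big(z-\chi(u,y),\ \ \frac{|y|^{1+\nu}}{1+\nu}+u^N,\ \ 0\Big).$$

For $u>0$, define $s$ by $s^{\mu+1-\nu}=u^N$, and write $y=sY$ and $e=z-\chi$. We choose $\chi$ in three ways.

- **(A)** If $\mu\le\nu$, take $\chi=0$.
- **(B)** If $\mu>\nu=1$, take $\chi=y^2$ and put $E=s^2$.
- **(C)** If $\mu>\nu$ and $\nu<1$, take $\chi=|u|^{(1+\nu)L}H(y/|u|^L)$, with $\chi(0,y)=0$, and put $E=u^{\nu L}s$. Here $L=\lfloor N/(\mu+1-\nu)\rfloor+1$, and $H(Y)$ equals $(1+Y^2)/2$ for $|Y|\le1$ and $|Y|$ otherwise.

In (C), $\chi_y=|u|^{\nu L}H'(y/|u|^L)$ is $\nu$-Hölder in $y$, uniformly in $u$. Also, $\nabla\chi$ is continuous, and $\chi_{uy}$ and $\chi_{uu}$ are bounded near $0$ on each piece, since $\nu L\ge2$. So Assumption 2.1 holds in all three cases, and $0$ is the only zero. In (C) we have $us\le u^L=o(s)$. Hence $\chi=u^{\nu L}|y|$ when $|y|$ is comparable to $s$, and $us^{1+\nu}\le E\le s^{1+\nu}$.

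For large $N$, $u$ is an arbitrarily small power of $s$. We choose $N$ so that the factors $u^{\pm1}$ below do not affect any strict inequality between exponents of $s$. In this proof, $\ll$ refers to positive powers of $s$, and $\asymp$ means comparable up to constants.

The map $\varphi(Y)=Y^{\nu(1-\alpha)}-Y$ has a positive fixed point with derivative $2\nu(1-\alpha)-1\in(-1,1)$. Choose a compact interval $\mathcal K\subset(0,\infty)$ around it with $\varphi(\mathcal K)\subset\operatorname{int}\mathcal K$.

*One step.* Omit the last component of $F$. Suppose that $|Y|\in\mathcal K$ and $e=O(s^{1+\nu})$. Then $\chi_y=O(s^\nu)$ and $\chi_u=O(s^{1+\nu}/u)$. By (15), as $u\to0$,

$$g:=\|J^TF\|=(1+o(1))\big(e^2+s^{2+2\mu}|Y|^{2\nu}\big)^{1/2},\qquad\lambda\ge s^\mu/C,$$

$$JJ^T+\lambda I=\begin{pmatrix}1+o(1)&O(s^{2\nu})\\O(s^{2\nu})&(1+o(1))\lambda\end{pmatrix}.$$

So $\xi=(JJ^T+\lambda I)^{-1}F$ has $\xi_1=O(s^{1+\nu})$ and $\xi_2=(1+o(1))u^N/\lambda$. The exact step $\bar d=-J^T\xi$ satisfies $F+J\bar d=\lambda\xi$ and

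$$\bar d_u=O(s^{\mu+2-2\nu}/u),\qquad\bar d_y=-(1+o(1))\operatorname{sgn}(y)\frac{s^{1+\mu}|Y|^\nu}{\lambda}+O(s^{1+2\nu}). \tag{16}$$

We take

$$d=\bar d+\tfrac12g^\theta(1,0,0)^T.$$

The first column of $J^TJ$ is $o(s^\mu)$. Hence $\|p\|=(\frac12+o(1))g^{\alpha+\theta}$, and the step is allowed. It changes $u$ and $s$ by factors $1+o(1)$.

Call a step *soft* if $e=0$ or $|e|\ll s^{1+\mu}$. By (16), a soft step reverses the sign of $y$ and gives

$$|Y_+|=\varphi(|Y|)+o(1).$$

Start with $e=0$, $|Y|\in\mathcal K$ and any small $u>0$.

*Case (A).* Here $e$ stays zero, so every step is soft and $|Y|$ stays in $\mathcal K$. By (15), $g^\theta\asymp s^{\theta(1+\mu)}$ dominates $\bar d_u$. So every step increases $u$ by an amount comparable to $s^{\theta(1+\mu)}$.

*Cases (B) and (C).* Now $d_u$ and $\bar d_u$ are $O(s)$, and $\lambda=O(s^{\alpha(1+\nu)})$. Thus

$$e_+=-\big[\chi(u,y+d_y)-\chi(u,y)-\chi_yd_y\big]+O\big(s^{(1+\alpha)(1+\nu)}+s^{2+\nu}/u\big).$$

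The error term is $\ll s^{1+\mu}$, because $2+\nu>1+\mu$ and

$$(1+\alpha)(1+\nu)>(1+\alpha)(1+\mu/2)>1+\mu.$$

In a soft step the bracket is comparable to $E$, and $E\gg s^{1+\mu}$. The following step therefore has $g\asymp E$ and $\lambda\gg s^\mu$. By (16), it has $d_y=o(s)$. For this second step, the bracket vanishes in (C). In (B), it equals

$$d_y^2=O(s^{2+2\mu-4\alpha}+s^6)\ll s^{1+\mu},$$

since $1+\mu>4\alpha$ when $\mu\ne1$. So the third step is soft again, and $|Y|$ stays in $\mathcal K$. By (15), $E^\theta\gg s^{\mu+2-2\nu}/u$. Hence each pair of steps increases $u$ by an amount comparable to $E^\theta$.

In all three cases, the estimates hold while $u$ is below a fixed $\bar u>0$. So $u$ eventually exceeds $\bar u$, however small its initial value. □

**Remark 4.3.** Let $2\nu-1<\mu<2\nu$, with $\nu$ rational. Take $\chi=0$ and $z=0$ above, and make an exact step with $|Y|$ below the fixed point of $\varphi$. Then $|y|^{1+\nu}$ grows by an amount comparable to $s^{1+\nu}$, while $u^N$ changes by $O(s^{2\mu+3-3\nu}/u^2)=o(s^{1+\nu})$. So Theorem 4.1 covers parameters for which even exact steps increase the residual arbitrarily close to $x^*$.

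**Corollary 1.** The method with rule (G) is locally convergent at every zero of every real analytic system if

$$\alpha<\frac23,\qquad\theta>\max\Big\{1-\alpha,\ \frac{\alpha}{2-2\alpha}\Big\}.$$

It fails for a polynomial system if $\alpha>2/3$, or if $\alpha<2/3$ and $\theta$ is below this maximum.

*Proof.* Put $\nu=1$ in Theorems 4.1 and 4.2. □

The largest order given by the formulas of [14] is $1+\nu$. For rule (G), it can be incompatible with convergence at degenerate zeros.

**Corollary 2.** If $\nu<1/2$, rule (G) with $\alpha=\nu$ and $\theta>\theta^*$ is locally convergent on all systems satisfying Assumption 2.1, and has order at least $1+\nu$ when $\gamma=1$. If $\nu>1/2$, no choice of $\alpha$ and $\theta$ has both properties.

*Proof.* If $\alpha=\nu<1/2$, then $\alpha<2\nu/(1+2\nu)$ and $\theta^*>1$. Apply Theorem 4.1 and [14, Theorem 3.3].

By Theorem 4.2, local convergence on the whole class requires $\alpha\le2\nu/(1+2\nu)$. This is less than $\nu$ when $\nu>1/2$. On $F(x)=x$, the exact method has order exactly $1+\alpha$. □

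## 5. Conclusions

For subanalytic systems with Hölder continuous Jacobian, the two rules of [14] remain locally convergent with no restriction on the order of the error bound, within the parameter regions found above. Although they have the same rate formula when $\gamma=\nu=1$, their convergence regions differ. In particular, a gradient rule that is locally convergent on all polynomial systems cannot guarantee an order above $5/3$, even at nonsingular solutions.

We have not settled the boundary cases $\alpha=\alpha^*$ and $\theta=\theta^*$ in general. Also, the thresholds are sharp for the class as a whole. Our examples have small $\gamma$, and the region for a prescribed $\gamma$ may be larger.
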